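# A short proof of a corrected oracle property for the adaptive LASSO in the Tobit model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Ma, Kobie, Rosenberg, Sanz and Liang (2016) state that the adaptive LASSO for the high-dimensional Tobit likelihood is sign consistent and asymptotically normal. We show that both statements are false as printed, already with five coefficients and an orthogonal design. Their argument concerns a different, uncomputable estimator, in which censored responses are imputed at the true parameter. We give one short argument for both estimators, taking the error variance as known. For the imputed estimator it proves sign consistency under the original conditions, and normality under one further condition on the censoring. For the likelihood estimator it proves both properties under that censoring condition and a growth condition, once the Fisher information is used in the irrepresentable condition and its inverse is used as the variance. With bounded covariates and $k$ nonzero coefficients, the growth condition for normality is $k^2/n\to0$. Examples show that none of these changes can be omitted.

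**Keywords and phrases:** Adaptive LASSO, Censored regression, Irrepresentable condition, Oracle property, Tobit model.

## 1. INTRODUCTION

Laboratory assays often report only that a response lies below a detection limit, and the same study may record more covariates than subjects. Chen et al. [1] met both difficulties in a study of HIV neutralization. They combined the Tobit likelihood [2] with the adaptive LASSO [3]. Their main theoretical result is an oracle property in two parts: sign consistency (their Theorem A.1) and asymptotic normality (their Theorem A.2).

In linear regression, sign consistency is usually proved by solving the optimality equations on the true support and then checking the other coordinates [4, 5]. Huang, Ma and Zhang [6] did this for adaptive weights, and [1] follows their proof. For other convex losses, the irrepresentable condition is known to involve the Hessian [7, 8, 9]. The closest work on the Tobit model is by Jacobson and Zou [10]. They prove a strong oracle property for a folded concave penalty, allowing unknown variance, when the sparsity and $\log p$ grow like powers of $n$ below $1/3$. Leverage conditions for M-estimators of growing dimension go back to Huber [11]; see also Mammen [12]. Gauss and Nagler [13] use chaining to obtain normality for linear-model M-estimators of dimension $k$ when $k^2\log n/n\to0$.

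Our aim was a simpler proof of the result in [1]. However, **that result is false as printed, so we do not prove it in that form.** We give counterexamples and prove two replacements.

* For the estimator that the argument of [1] actually treats, we prove sign consistency under the original conditions (A2)–(A5). We prove the original normal limit after adding a censoring condition, (C1).
* For the estimator that [1] defines, we prove sign consistency after adding (C1) and a growth condition (C2), and weighting (A3) by the information. Under the original conditions for normality, together with (C1) and (C2), we prove normality with the inverse information as variance.

Two observations keep the proof short. First, the Tobit score is a conditional expectation of the Gaussian error, the identity behind Buckley–James imputation [14]. Jensen's inequality therefore makes it sub-Gaussian in one line. This replaces the truncated-normal tail calculation and the Orlicz-norm inequalities of [1]. Second, the likelihood equations are weighted least squares equations with a perturbed noise vector, and the perturbation is controlled by an elementary inequality in the $\ell_4$ norm. Thus one calculation serves both estimators. We use no lemma of [1] or [6] without proving it, and no empirical process theory or matrix concentration theorem.

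Section 2 defines the two estimators, Section 3 describes the counterexamples, and Section 4 discusses the scope of the results. The Appendices contain the assumptions, theorems and proofs.

## 2. MODEL AND METHODS

We observe
$$Y_i=\max(z_i+\varepsilon_i,0),\qquad z_i=\mathbf X_i^T\beta_0,\qquad i=1,\dots,n, \tag{1}$$
with nonrandom $\mathbf X_i\in\mathbb R^p$, $X_{i1}=1$, and independent errors $\varepsilon_i\sim N(0,\sigma^2)$. As in the theory of [1], $\sigma$ is fixed and known, and we rescale to $\sigma=1$. Put $d_i=I(Y_i>0)$ and $\nu=\phi/(1-\Phi)$, where $\phi$ and $\Phi$ are the standard normal density and distribution function.

### 2.1 Penalized-likelihood estimation

Given an initial estimator $\tilde\beta$, let $w_1=0$ and $w_j=1/|\tilde\beta_j|$ for $j\ge2$. An infinite weight forces its coefficient to be zero. The estimator $\hat\beta$ of [1] minimizes
$$\sum_{i=1}^n\Big[\frac{d_i}{2}(Y_i-\mathbf X_i^T\beta)^2-(1-d_i)\log\Phi(-\mathbf X_i^T\beta)\Big]+\lambda\sum_{j}w_j|\beta_j|. \tag{2}$$

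### 2.2 The imputed estimator

Define
$$e_i=E(\varepsilon_i\mid Y_i)=d_i\varepsilon_i-(1-d_i)\nu(z_i),\qquad Y_i^*=z_i+e_i. \tag{3}$$
The *imputed estimator* $\bar\beta$ minimizes
$$\frac12\sum_{i=1}^n(Y_i^*-\mathbf X_i^T\beta)^2+\lambda\sum_jw_j|\beta_j|. \tag{4}$$
It cannot be computed from the data, because $Y^*$ depends on $\beta_0$.

The optimality conditions of (2) have the same form as those of (4), but with the censored responses imputed at $\hat\beta$. Equation (A.12) of [1] imputes them at $\beta_0$. From that point on, the proof there concerns $\bar\beta$.

## 3. COUNTEREXAMPLES

The conditions named below are listed in Section A.2, and all claims are verified in Section A.5.

The *factorial design* has rows $(1,f_1,f_2,f_1f_2,f_3)$, with each $(f_1,f_2,f_3)\in\{\pm1\}^3$ repeated $n/8$ times. We also use Sylvester's Hadamard matrices $H$. These are symmetric, have orthogonal rows $H_1,H_2,\dots$ with entries $\pm1$, and have $H_1=\mathbf 1$.

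**Ex 1 (variance).** Take the factorial design with $\beta_0=(1,5,5,0,0)^T$, so that about one third of the responses are censored. Use any $\sqrt n$-consistent $\tilde\beta$ and $\lambda=n^{1/4}$. All hypotheses of Theorem A.2 of [1] hold, but the standardized estimator has a normal limit with variance larger than one.

**Ex 2 (selection).** Keep this design and $\beta_0$. Use $\lambda=n^{3/4}$ and the initial estimator recommended in [1], marginal regression on the uncensored observations. Then (A1)–(A5), (C1) and (C2) hold, but $\hat\beta$ selects the true model with probability tending to zero.

In the remaining examples $\lambda=1$, and there are two inactive covariates, which may be any centered and standardized columns. We take $\tilde\beta_j=1$ on the true support and $\tilde\beta_j=0$ elsewhere.

**Ex 3 (dimension).** The active design repeats each row of the $k\times k$ matrix $H$ exactly $m$ times, and every active coefficient equals $b$. In both of the following cases (A1)–(A5), (C1) and (C3) hold.

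* If $k=m$ and $b=1$, so that $k^2=n$, then $\sqrt n(\hat\beta_1-\beta_{01})$ has a normal limit with nonzero mean.
* If $k=m^2$ and $b=m^{-5/4}$, then $\hat\beta$ has the correct signs with probability tending to zero.

**Ex 4 (censoring).** Take the factorial design with $\beta_0=(-n,5,5,0,0)^T$. Then (A2)–(A5), (C2) and (C3) hold, but with probability tending to one (2) has no minimizer.

**Ex 5 (censoring, imputed estimator).** Let $H$ have order $m=2^l$, let $n=6l(m-1)$, and define $t$ by $\Phi(-t)=3/n$. Split the sample into three equal blocks. The intercept is $m$. The second covariate equals $-\sqrt{3/2}$, $0$ and $\sqrt{3/2}$ on the three blocks, and its coefficient is $(m+t)\sqrt{2/3}$. There are $m$ further active covariates, with coefficient vector $H_2$. Their rows are $\pm H_1$, equally often, in the first block. In each other block their rows are $\pm H_2,\dots,\pm H_m$, each $l$ times. All hypotheses of Theorem A.2 of [1] hold, but its conclusion fails even for $\bar\beta$.

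## 4. DISCUSSION

The qualitative claim of [1] survives. Under the conditions of Theorem 2(b), $\hat\beta$ selects the true model, and its contrasts agree to first order with those of the maximum likelihood estimator on that model. The standard errors must change, however. For the second coefficient in Ex 1, the printed asymptotic variance is about $0.73$ and the correct one is about $2.03$. A nominal 95% interval then has limiting coverage of about 76%.

The examples show that no added condition can simply be deleted, and that $k^2/n\to0$ cannot be relaxed to $k^2=O(n)$. We do not claim that (C1) and (C2) are the weakest possible conditions. We do not treat an estimated $\sigma$, a data-driven $\lambda$, or the separate result of [1] on marginal initial estimators.

## APPENDICES

### A.1 Initial statements

We suppress the index $n$. Let $S=\{j:\beta_{0j}\ne0\}$, $k=|S|$ and $b=\min_{j\in S}|\beta_{0j}|$. The intercept is unpenalized, so we take $1\in S$. As in [1], each column $\mathbf X_{\cdot j}$ has norm $\sqrt n$ and is centered for $j\ge2$. Let $X$ be the $n\times k$ matrix of active columns, with rows $x_i^T$, and put $L=\max_i\|x_i\|$. Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. The letter $C$ denotes constants, and "w.h.p." means with probability tending to one.

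We need two facts about $\nu$:
$$0<\nu'<1,\qquad \sup|\nu''|<\infty. \tag{5}$$
For a standard normal $Z$ we have $\nu(t)=E(Z\mid Z>t)>t$ and $\nu'=\nu(\nu-t)=1-\operatorname{Var}(Z\mid Z>t)$, which gives the first. The second holds because $\nu''=\nu'(\nu-t)-\nu(1-\nu')$ vanishes at $\pm\infty$. Indeed, $\nu\le2\phi$ for $t\le0$, and the usual Mills ratio expansion gives $\nu=t+t^{-1}+O(t^{-3})$ as $t\to\infty$.

Write $\Phi_i=\Phi(z_i)$. By (3),
$$\omega_i:=Ee_i^2=\Phi_i-z_i\phi(z_i)+\frac{\phi(z_i)^2}{1-\Phi_i}=\Phi_i+(1-\Phi_i)\nu'(z_i)\in(\Phi_i,1).$$
Put $\Omega=\operatorname{diag}(\omega_i)$, $\Sigma=X^TX/n$ and $A=X^T\Omega X/n$. The matrix $A$ is the average Fisher information on the true model.

### A.2 Assumptions

Given constants $\eta_j$, define $s,\tilde s\in\mathbb R^S$ by $s_1=\tilde s_1=0$ and, for $j\ne1$,
$$s_j=\operatorname{sgn}(\beta_{0j})/|\eta_j|,\qquad \tilde s_j=\operatorname{sgn}(\beta_{0j})/|\tilde\beta_j|.$$
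For a positive diagonal matrix $W$ put
$$\kappa(W)=\max_{j\notin S}|\eta_j|\,\big|\mathbf X_{\cdot j}^TWX(X^TWX)^{-1}s\big|.$$
The conditions of [1] are as follows.

**(A1)** $L^2/n\to0$, and $A\succeq\tau_2I$ for a constant $\tau_2>0$.

**(A2)** $\max_j|\tilde\beta_j-\eta_j|=O_P(1/r)$ with $r\to\infty$, $\max_{j\notin S}|\eta_j|\le M_2$, and
$$\Big\{\sum_{j\in S}\big(|\eta_j|^{-1}+M_2|\eta_j|^{-2}\big)^2\Big\}^{1/2}\le M_1=o(r).$$

**(A3)** $\kappa(I)\le\kappa_0$ for a constant $\kappa_0<1$.

**(A4)** With $\mu=\lambda M_1/\sqrt n$,
$$\frac{\sqrt{\log k}+\mu}{\sqrt n\,b}+\sqrt{\log(p-k)}\,\frac{\sqrt n}{\lambda}\Big(M_2+\frac1r\Big)\to0.$$

**(A5)** $\Sigma\succeq\tau_1I$ for a constant $\tau_1>0$.

The additional conditions are these.

**(C1)** $\sum_i\Phi_ix_ix_i^T\succeq c\sum_ix_ix_i^T$ for a constant $c>0$.

**(C2)** $(1+M_1M_2)\,\delta\to0$, where $\delta=L(\sqrt k+\mu)/\sqrt n$.

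**(C3)** $\kappa(\Omega)\le\kappa_0$ for a constant $\kappa_0<1$.

*Remark.* Setting $s_1=0$ does not alter (A3), because the other columns are centered. If $k=1$ or $p-k=1$, the corresponding logarithm in (A4) is read as $1$, so that its term is not vacuous.

Condition (C1) holds if the detection probabilities $\Phi_i$ are bounded away from zero. It also follows from (A1) when $\|\Sigma\|$ is bounded, since $\omega_i\le\epsilon+C_\epsilon\Phi_i$ for every $\epsilon>0$. In particular, for bounded $k$ all hypotheses of Theorem 2 below follow from those of Theorem A.2 of [1].

### A.3 Preliminary lemmas

Let $\Delta_i=(d_i-\Phi_i)\{1-\nu'(z_i)\}$ and $\Delta=\operatorname{diag}(\Delta_i)$.

**Lemma 1.** *Let $\zeta$ be either $(e_i)_{i\le n}$ or $(\Delta_i)_{i\le n}$. For nonrandom matrices $B_1,\dots,B_N$ with $\|B_j\|_F\le1$, where $N$ may depend on $n$,*
$$E\|B_j\zeta\|^4\le C,\qquad \max_j\|B_j\zeta\|=O_P(\sqrt{\log 2N}).$$

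*Proof.* The $\zeta_i$ are independent and satisfy $E\exp(t\zeta_i)\le\exp(t^2/2)$. For $e_i=E(\varepsilon_i\mid Y_i)$ this is Jensen's inequality. For $\Delta_i$, which is centered and lies in $[-1,1]$, convexity gives the bound $\cosh t$.

We now use Gaussian linearization, as in [15]. Let $g$ be an independent standard normal vector and let $\theta_l$ be the eigenvalues of $B_jB_j^T$, so that $\sum_l\theta_l\le1$. Then
$$E\exp\frac{\|B_j\zeta\|^2}{4}=E\exp\frac{g^TB_j\zeta}{\sqrt2}\le E\exp\frac{\|B_j^Tg\|^2}{4}=\prod_l\Big(1-\frac{\theta_l}2\Big)^{-1/2}\le\sqrt2 .$$
This bounds the fourth moment. Markov's inequality and a union bound give the maximum. □

The next lemma is due to Huang, Ma and Zhang [6].

**Lemma 2.** *Under (A2), $\|\tilde s\|\le2M_1$ w.h.p., and $\max_{j\notin S}\big\||\tilde\beta_j|\tilde s-|\eta_j|s\big\|=o_P(1)$.*

*Proof.* Put $\epsilon=\max_j|\tilde\beta_j-\eta_j|$, so that $\epsilon M_1=o_P(1)$. For $l\in S$ we have $|\eta_l|\ge1/M_1$. Hence w.h.p. $|\tilde\beta_l|\ge|\eta_l|/2$ for all $l\in S$, which gives the first claim. On this event, for $j\notin S$,
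$$\bigg|\frac{|\tilde\beta_j|}{|\tilde\beta_l|}-\frac{|\eta_j|}{|\eta_l|}\bigg|\le2\epsilon\Big(\frac1{|\eta_l|}+\frac{M_2}{\eta_l^2}\Big).$$
The maximum in the second claim is therefore at most $2\epsilon M_1$. □

We now put the two estimators in a common form. Let $\psi_i(t)$ be minus the derivative of the $i$th loss term at the fitted value $z_i+t$, and choose $W$ as follows:
$$\begin{array}{lll}\text{for (4):}&\psi_i(t)=e_i-t,&W=I;\\[2pt] \text{for (2):}&\psi_i(t)=d_i(\varepsilon_i-t)-(1-d_i)\nu(z_i+t),&W=\Omega.\end{array}$$
Write $\psi(v)=(\psi_i(v_i))_{i\le n}$. At a point $(\beta_{0S}+u,0)$ with the correct signs, the optimality equation on $S$ is
$$X^T\psi(v)=\lambda\tilde s,\qquad v=Xu. \tag{6}$$
Put $G=X^TWX$, $K=XG^{-1}X^T$ and $\xi=\psi(v)+Wv$. Then (6) gives
$$u=G^{-1}(X^T\xi-\lambda\tilde s),\qquad \psi(v)=(I-WK)\xi+\lambda WXG^{-1}\tilde s. \tag{7}$$
Assume (A5), and also (C1) when $W=\Omega$. Then $G\succeq X^TX/C$, so
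$$\|G^{-1}\|\le C/n,\qquad\|XG^{-1}\|\le C/\sqrt n,\qquad\|K\|\le C. \tag{8}$$
For (4), equation (6) is linear with a unique solution, and $\xi=e$. The last lemma is needed only for (2).

**Lemma 3.** *Consider (2) under (A2), (A5), (C1) and $\delta\to0$. Then w.h.p. the loss is strongly convex in $\beta_S$ when $\beta_{S^c}=0$, so (6) has a unique solution. For nonrandom vectors $a_1,\dots,a_N$ of norm at most one,*
$$\max_j|a_j^T(\xi-e)|=O_P\big\{\delta(\sqrt{\log2N}+\mu)\big\}.$$
*The same holds with $\tilde s$ replaced by $0$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the column space $V$ of $X$, and let $h=\max_i\Pi_{ii}\le L^2/(n\tau_1)$. Then $\sqrt h(\sqrt k+\mu)=O(\delta)$ and $\sum_i\Pi_{ii}^2\le hk$. Every $y\in V$ satisfies $\|y\|_\infty\le\sqrt h\|y\|$, and hence
$$\|y\|_4^2\le\sqrt h\,\|y\|^2. \tag{9}$$

*Step 1: the size of $v$.* Let $D=\operatorname{diag}(d_i)$. By independence,
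$$E\|\Pi(D-ED)\Pi\|_F^2\le\sum_i\Pi_{ii}^2\to0.$$
So by (C1), w.h.p. $y^TDy\ge c\|y\|^2/2$ for all $y\in V$. Since $-\psi_i'\ge d_i$, strong convexity follows. Moreover, by (6),
$$\frac c2\|v\|^2\le v^T\{e-\psi(v)\}=v^Te-\lambda u^T\tilde s\le\|v\|\Big(\|\Pi e\|+\frac{\lambda\|\tilde s\|}{\sqrt{n\tau_1}}\Big). \tag{10}$$
As $E\|\Pi e\|^2\le k$, Lemma 2 gives $\hat\delta:=\sqrt h\|v\|=O_P(\delta)$.

*Step 2: the linear term.* We have $-\psi_i'(0)=\omega_i+\Delta_i$. By (5) and Taylor's formula,
$$\xi-e=-\Delta v+q,\qquad\|q\|\le C\|v\|_4^2 .$$
Since $v\in V$, every vector $a$ satisfies
$$|a^T\Delta v|\le\hat\delta R(a),\qquad R(a):=h^{-1/2}\|\Pi\Delta a\|.$$
Lemma 1 applies to $R(a)/\|a\|$, because $\|\Pi\operatorname{diag}(a)\|_F^2\le h\|a\|^2$. Thus $\max_j|a_j^T\Delta v|=O_P(\delta\sqrt{\log2N})$. It remains to show that $\|q\|=O_P\{\delta(1+\mu)\}$.

*Step 3: the quadratic term.* By (7) and (8),
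$$v=K(e-\Delta v)+y,\qquad y=Kq-\lambda XG^{-1}\tilde s\in V,\qquad\|y\|\le C(\|q\|+\mu)\ \text{ w.h.p.}$$
The $i$th column $K_i$ of the symmetric matrix $K=K\Pi$ has norm at most $C\Pi_{ii}^{1/2}$. When $\hat\delta\le1$, the $i$th entry of $K(e-\Delta v)$ is at most $|K_i^Te|+R(K_i)$ in absolute value. By Lemma 1 this bound has fourth moment at most $C\Pi_{ii}^2$. Hence $\|K(e-\Delta v)\|_4^4=O_P(hk)$. Applying (9) to $y$ gives
$$\|q\|\le C\|v\|_4^2\le O_P(\sqrt{hk}+\sqrt h\,\mu^2)+C\sqrt h\,\|q\|^2 .$$
Applying (9) to $v$ gives $\sqrt h\|q\|\le C\hat\delta^2=o_P(1)$. The last term is therefore $o_P(1)\|q\|$ and can be moved to the left. We obtain $\|q\|=O_P(\delta+\delta\mu)$.

The only property of $\tilde s$ used above was $\|\tilde s\|\le2M_1$, so the last assertion follows too. □

### A.4 Statistical properties of the estimators

Call an estimator *sign consistent* if w.h.p. its objective has a unique minimizer and that minimizer has the sign vector of $\beta_0$.

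**Theorem 1** (*Selection*). *Assume (A2), (A4) and (A5).*

*(a) Under (A3), $\bar\beta$ is sign consistent.*

*(b) Under (C1)–(C3), $\hat\beta$ is sign consistent. If (C1) and (C2) hold but $\liminf\kappa(\Omega)>1$, then w.h.p. no minimizer of (2) has the signs of $\beta_0$.*

**Theorem 2** (*Normal limit*). *Assume (A1), (A2), (A4), (A5), (C1) and $\mu\to0$. Let $\alpha\in\mathbb R^k$ be nonrandom and nonzero.*

*(a) The estimator $\bar\beta$ is sign consistent, and*
$$\frac{\sqrt n\,\alpha^T(\bar\beta_S-\beta_{0S})}{(\alpha^T\Sigma^{-1}A\Sigma^{-1}\alpha)^{1/2}}\to_DN(0,1).$$

*(b) If also $kL^2/n\to0$, then $\hat\beta$ is sign consistent, and*
$$\frac{\sqrt n\,\alpha^T(\hat\beta_S-\beta_{0S})}{(\alpha^TA^{-1}\alpha)^{1/2}}\to_DN(0,1).$$
*This ratio changes by $o_P(1)$ when $\hat\beta_S$ is replaced by the maximum likelihood estimator on the true model.*

Theorems A.1 and A.2 of [1] assert the conclusions of parts (a) for $\hat\beta$. The first assumes (A2)–(A5), and the second assumes (A1)–(A5) and $\mu\to0$.

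*Proof of Theorem 1.* We treat both parts together, reading $\delta$ as $0$ in (a). Let $u$ solve (6), and put $\check\beta=(\beta_{0S}+u,0)$. By Lemmas 1 and 3, nonrandom vectors $a_1,\dots,a_N$ of bounded norm satisfy
$$\max_j|a_j^T\xi|=O_P(\sqrt{\log2N}+\delta\mu). \tag{11}$$

Apply (11) to the $k$ columns of $\sqrt nXG^{-1}$. By (7), (8), Lemma 2 and (A4),
$$\|u\|_\infty=O_P\{(\sqrt{\log2k}+\mu)/\sqrt n\}=o_P(b).$$
So w.h.p. $\check\beta$ has the correct signs.

For $j\notin S$, (7) gives
$$T_j:=\frac{|\tilde\beta_j|}\lambda\mathbf X_{\cdot j}^T\psi(v)=\frac{|\tilde\beta_j|}\lambda\mathbf X_{\cdot j}^T(I-WK)\xi+\mathbf X_{\cdot j}^TWXG^{-1}|\tilde\beta_j|\tilde s .$$
By (8) and (11), the first term is, uniformly in $j$,
$$O_P\Big\{\Big(M_2+\frac1r\Big)\Big(\frac{\sqrt n}\lambda\sqrt{\log\{2(p-k)\}}+\delta M_1\Big)\Big\}.$$
This is $o_P(1)$ by (A4), together with (A2) and (C2) in part (b). In the second term $\|\mathbf X_{\cdot j}^TWXG^{-1}\|\le C$, so Lemma 2 lets us replace $|\tilde\beta_j|\tilde s$ by $|\eta_j|s$. Therefore
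$$\max_{j\notin S}|T_j|=\kappa(W)+o_P(1).$$

Let $Q$ be the objective. When $\check\beta$ has the correct signs, convexity and (6) give, for every $\beta$,
$$Q(\beta)-Q(\check\beta)\ge\lambda\sum_{j\notin S}(1-|T_j|)\,w_j|\beta_j|. \tag{12}$$
If $\max_j|T_j|<1$, then $\check\beta$ is a minimizer and every minimizer vanishes off $S$. Strict convexity on $S$ gives uniqueness.

Conversely, a minimizer with the correct signs satisfies (6), so it equals $\check\beta$. Its optimality in the coordinates $j\notin S$ forces $\max_j|T_j|\le1$. This proves the last assertion. □

*Proof of Theorem 2.* By (A4), $M_1M_2=\mu\sqrt nM_2/\lambda\to0$. So by (8), $\kappa(W)\le CM_1M_2\to0$. In (b), (C2) also holds. By the proof of Theorem 1, each estimator is sign consistent and equals its $\check\beta$ w.h.p.

The denominator in either part is $t=n(\alpha^TG^{-1}AG^{-1}\alpha)^{1/2}$. Put $\gamma=nG^{-1}\alpha/t$ and $a=X\gamma/\sqrt n$. Then $a^T\Omega a=\gamma^TA\gamma=1$. Hence $\|a\|\le C$ by (C1), while $\|\gamma\|\le C$ and $\|a\|_\infty\le CL/\sqrt n\to0$ by (A1). By (7) and Lemmas 2 and 3,
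$$\sqrt n\,\alpha^Tu/t=a^T\xi-\lambda\gamma^T\tilde s/\sqrt n=a^Te+o_P(1).$$
The sum $a^Te$ has independent centered terms and variance one, and
$$\sum_iE(a_ie_i)^4\le C\|a\|_\infty^2\|a\|^2\to0.$$
Lyapunov's central limit theorem gives both limits. The maximum likelihood estimator on the true model solves (6) with $\tilde s=0$, so it has the same expansion $a^Te+o_P(1)$. □

### A.5 Verification of the examples

In Ex 1 and Ex 2, $\Sigma=I$, $L^2=3$ and $\kappa(I)=0$. The matrix $A$ is fixed, with $0\prec A\prec I$. Thus (A1), (A3), (A5) and (C1) hold.

**Ex 1.** Take $\eta=\beta_0$, $r=\sqrt n$, $M_2=0$ and $M_1$ constant. Then (A2) and (A4) hold, and $\mu\to0$. Fix a unit vector $\alpha$. By Theorem 2(b), the statistic of [1] has a normal limit with variance $\alpha^TA^{-1}\alpha/\alpha^TA\alpha>1$.

**Ex 2.** The marginal estimator is $\tilde\beta_j=\sum_iX_{ij}Y_i/\sum_id_i$. It is $\sqrt n$-consistent for the constant $\eta_j=\sum_iX_{ij}\rho(z_i)/\sum_i\Phi_i$, where $\rho(z)=E\max(z+\varepsilon_1,0)=z\Phi(z)+\phi(z)$.

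In the cells $(f_1,f_2)=(+,+),(+,-),(-,+),(-,-)$, the values of $z_i$ are $11,1,1,-9$. So $\eta_1>0$ and $\eta_2=\eta_3>0$. Conditions (A2), (A4) and (C2) hold with $r=\sqrt n$ and constant $M_1,M_2$. Since $\rho(11)>11$ and $\rho(1)<1.1$,
$$\frac{\eta_4}{\eta_2}=\frac{\rho(11)-2\rho(1)+\rho(-9)}{\rho(11)-\rho(-9)}>0.8 .$$

The vector $G^{-1}X^T\Omega\mathbf X_{\cdot4}$ contains the coefficients of the $\omega$-weighted regression of $f_1f_2$ on $(1,f_1,f_2)$. Let $\pi$ be the probability vector on the four cells proportional to $1/\omega$. The residual of this regression is $4\pi f_1f_2$. Indeed, that vector is $\omega$-orthogonal to $1,f_1,f_2$, and $f_1f_2-4\pi f_1f_2$ lies in their span because it is orthogonal to $f_1f_2$.

Both slopes therefore equal $\pi_{--}-\pi_{++}$. This exceeds $0.99$, since $\omega>1/2$ in the first three cells and $\omega<10^{-3}$ in the last. Hence $\kappa(\Omega)>2(0.99)(0.8)>1.5$, and Theorem 1(b) excludes the correct signs w.h.p.

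A minimizer with support $S$ would solve (6), possibly with some signs of $\tilde s$ changed. By (10) it would lie within $O_P(n^{-1/4})$ of $\beta_0$, and so would have the correct signs. Thus the correct support is excluded as well.

In Ex 3–5 take $\eta=\tilde\beta$, $r=n$, $M_1=\sqrt k$ and $M_2=0$. Then (A2), (A3) and (C3) hold, and $\mu=\sqrt{k/n}\to0$. Condition (A4) reduces to $\log k=o(nb^2)$, which holds in each case.

**Ex 3.** Here $n=km$, $\Sigma=I$ and $L^2=k$. The first group of $m$ observations has $z_i=kb$, and all other groups have $z_i=0$. So $\Phi_i\ge1/2$, which gives (A1) and (C1).

Let bars denote group averages, and let $v_g$ be the common value of $v_i$ in group $g$. Equation (6) separates into $\bar\psi_1(v_1)=(k-1)/n$ and $\bar\psi_g(v_g)=-1/n$ for $g\ge2$. Put $\epsilon=\sqrt{\log k/m}$. Uniformly in $g$, both $\bar e_g$ and $\bar d_g-E\bar d_g$ are $O_P(\epsilon)$, by Lemma 1 and Hoeffding's inequality. Since $-\bar\psi_g'\ge\bar d_g$, w.h.p. the solution exists and is unique, and $\|u\|_\infty\le\max_g|v_g|=O_P(\epsilon)$.

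Let $\omega$ be the value of $\omega_i$ at $z_i=0$. Uniformly in $g\ge2$, Taylor's formula gives first $v_g=\bar e_g/\omega+O_P(\epsilon^2)$, and then
$$\omega v_g=\bar e_g-\Big\{\frac{\bar\Delta_g\bar e_g}\omega+\frac{\nu''(0)\bar e_g^2}{4\omega^2}\Big\}+O_P(\epsilon^3).$$
At $z_i=0$ we have $E\Delta_ie_i=\phi(0)\{1-\nu'(0)\}$ and $\nu''(0)/4=\phi(0)\{\nu'(0)-1/2\}$. The terms in braces are thus independent, with mean $\phi(0)/(2\omega m)$ and variance $O(m^{-2})$. Since $u_1=k^{-1}\sum_gv_g$,
$$u_1=\frac1{\omega n}\sum_{i>m}e_i-\frac{\phi(0)+o_P(1)}{2\omega^2m}.$$

If $k=m$ and $b=1$, then w.h.p. $\check\beta$ has the correct signs, and it equals $\hat\beta$ by (12). Therefore
$$\sqrt n(\hat\beta_1-1)\to_DN\big(-\phi(0)/(2\omega^2),\,1/\omega\big).$$
If $k=m^2$ and $b=m^{-5/4}$, then $b+u_1<0$ w.h.p. A minimizer with the correct signs would equal $\check\beta$, so w.h.p. there is none.

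**Ex 4.** We have $\Sigma=I$ and $\delta=O(n^{-1/2})$, so (A5) and (C2) hold. W.h.p. every response is censored. Then (2) is strictly positive, but tends to zero along $\beta=(\beta_1,0,0,0,0)^T$ as $\beta_1\to-\infty$.

**Ex 5.** We have $L^2\le m+5/2=o(n)$. In the first block $z_i=-t$, so $\omega_i\ge t\phi(t)\ge t^2\Phi(-t)=3t^2/n$. Elsewhere $z_i\ge0$, so $\omega_i\ge1/2$.

Substituting these lower bounds in $A$ gives a block diagonal matrix. Its leading $2\times2$ block dominates a fixed positive definite matrix. Its other block is
$$\frac{t^2}n\mathbf 1\mathbf 1^T+\frac{mI-\mathbf 1\mathbf 1^T}{3(m-1)},$$
with eigenvalues $mt^2/n\ge t^2/(6l)$ and $m/\{3(m-1)\}$. Since $t^2\sim2\log n\sim2l\log2$, conditions (A1) and (A5) hold.

Take $\alpha=(0,0,\mathbf 1^T)^T/\sqrt m$. This is an eigenvector of $\Sigma$, and $\alpha^T\tilde s=0$. By Theorem 1(a) and (7), w.h.p. $\alpha^T(\bar\beta_S-\beta_{0S})$ is a multiple of $\sum\pm e_i$, where the sum runs over the first block and the signs are balanced. That sum is exactly zero whenever the whole block is censored. This event has probability $(1-3/n)^{n/3}\to\exp(-1)$, so no scaling gives a standard normal limit.
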